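\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPP}{\mathrm{TPP}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Complete Lasso Tradeoff Diagram for General Spectra\\ and Every Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yang, Bu and Su determined which pairs of power and false discovery proportion the Lasso can reach under linear sparsity, for i.i.d.\ Gaussian designs and with all noise levels pooled. We determine the reachable set, boundary points included, at each signal-to-noise ratio. We do so for every bounded, nondegenerate limiting spectrum, in a class that contains rotationally invariant, non-Gaussian and deterministic designs. The least signal-to-noise ratio needed for a given pair is an explicit one-dimensional minimum. The diagram determines the spectrum, so the Gaussian diagram is correct exactly when the spectrum is Marchenko--Pastur. When $n<p$, tight frames have the largest diagram and strictly beat the boundary of Su, Bogdan and Cand\`es. The Donoho--Tanner power limit, in contrast, depends only on the rank.
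\end{abstract}

\section{Introduction}

Suppose that a response is generated from a design $X\in\R^{n\times p}$ by
\[
y=X\beta+z,
\]
and that variables are selected by the support of a Lasso solution \cite{lasso},
\[
\widehat\beta(\lambda)\in\operatorname*{argmin}_{b\in\R^p}F(b),\qquad F(b)=\tfrac12\|y-Xb\|^2+\lambda\|b\|_1 .
\]
The quality of the selection is measured by the false discovery proportion and the true positive proportion, or power:
\[
\FDP(\lambda)=\frac{\#\{j:\widehat\beta_j\ne0,\ \beta_j=0\}}{\#\{j:\widehat\beta_j\ne0\}},\qquad
\TPP(\lambda)=\frac{\#\{j:\widehat\beta_j\ne0,\ \beta_j\ne0\}}{\#\{j:\beta_j\ne0\}},
\]
with $0/0=0$. When $n/p\to\delta$ and a fraction $\epsilon$ of the coefficients is nonzero, only certain pairs $(\TPP,\FDP)$ can occur in the limit.

For i.i.d.\ Gaussian designs, Wang, Yang, Bu and Su \cite{WYBS} found the set of these pairs. Their diagram is a union over all noise levels, so it does not say how much signal is needed to reach a given point. It also does not say what happens for other designs. This paper answers both questions.

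\subsection{Prior Art and Our Contribution}

Su, Bogdan and Cand\`es \cite{SBC} proved the sharp asymptotic bound $\FDP\ge q^\star(\TPP)$ for Gaussian designs. The main theorem of \cite{WYBS} adds the constraints $\FDP\le1-\epsilon$ and $\frac\epsilon\delta\TPP+\FDP\le1$, and fills the resulting region by a homotopy. Other designs are examined there only by simulation. In the noiseless Gaussian case, Wang, Yang and Su \cite{WYS} confined the tradeoff curves to a ``crescent'' whose upper edge comes from equal effect sizes. Whether the crescent is filled is noted as unclear in \cite{WYBS}. Bounds for the corresponding SLOPE tradeoff, again for Gaussian designs, are given in \cite{BKRS}.

Other work describes the estimator in a given model. For the Lasso this covers Gaussian designs \cite{BM,MM,CMW} and designs with independent entries \cite{HS}. Penalized regression with rotationally invariant designs is studied in \cite{GAK,LS,TYR}, using vector approximate message passing (VAMP) \cite{RSF,MP}. A benefit of orthogonal rows for estimation error appears in \cite{TH}. Dudeja, Sen and Lu \cite{DSL} introduced the class of designs used here and proved universality within it for strongly convex problems. To our knowledge, no tradeoff diagram was known at a prescribed finite signal-to-noise ratio (SNR), or for a general spectrum.

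Theorem \ref{thm:main} gives the exact diagram for each spectrum and each SNR. Already for Gaussian designs it refines \cite{WYBS}, by attaching to every point the least SNR at which it can be reached. It also fills the noiseless crescent, on both sides of the Donoho--Tanner (DT) transition. Theorem \ref{thm:spec} describes how the diagram depends on the spectrum.

The fixed point equations we use are those of VAMP in different coordinates. Comparing the estimator with message passing iterates is the strategy of \cite{BM}, adapted to VAMP in \cite{GAK,LS}. The noiseless case of our extremal lemma is equivalent to the concavity lemma of \cite{SBC}, also used in \cite{WYS}. Concavity fails at finite SNR, and we replace it by a count of sign changes.

\section{Main Results}

Throughout, $n/p\to\delta\in(0,\infty)$. The $\beta_j$ are i.i.d.\ copies of $\Pi$, where $\E\Pi^2<\infty$ and $\PP(\Pi\ne0)=\epsilon\in(0,1)$. The noise is $z\sim N(0,\sigma^2I_n)$, and $X,\beta,z$ are independent. The SNR is
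\[
\kappa=\E\Pi^2/\sigma^2\in(0,\infty].
\]
We write $W$ for a standard normal variable independent of $\Pi$, with density $\phi$ and distribution function $\Phi$.

Let $\mu$ be a compactly supported law on $[0,\infty)$ that is not a point mass, and let $D\sim\mu$. We normalize $\E D=1$ and put $r=\PP(D>0)$, the limiting rank fraction. The design belongs to the class $\mathcal U(\mu)$ of \cite{DSL}. This means that $X=JS$, where $S$ is a diagonal matrix of independent uniform signs, $\|J\|_{\rm op}$ is eventually bounded by a constant, and for all fixed $k\ge1$ and $\eta>0$,
\begin{equation}\label{eq:class}
\tfrac1p\tr(J^\top J)^k\to\E D^k,\qquad
\max_{i,j}\Big|\big[(J^\top J)^k-\tfrac1p\tr(J^\top J)^k\,I\big]_{ij}\Big|=O(p^{-1/2+\eta}).
\end{equation}
The matrix $J$ may be random if it is independent of $S$ and these conditions hold almost surely. \emph{When $\sigma=0$ we also require rotational invariance}: $XO$ has the law of $X$ for every orthogonal $O$.

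The Gaussian design satisfies all these assumptions. By \cite[Section 2]{DSL}, the class also contains rotationally invariant designs with bounded convergent spectrum, designs with i.i.d.\ symmetric entries having all moments, and signed versions of randomly subsampled Hadamard matrices and incoherent tight frames. The problems $(JS,\beta)$ and $(J,S\beta)$ select the same variables. So for symmetric $\Pi$ the signs can be dropped, and the design can be deterministic.

\subsection{The Diagram at Each Signal-to-Noise Ratio}

The map $a\mapsto s=\E[D/(D+a)]$ is a decreasing bijection from $(0,\infty)$ to $(0,r)$. Given $s\in(0,r)$, take the corresponding $a$, put $\omega=D/(D+a)$, and define
\begin{equation}\label{eq:spectral}
\rho(s)=\frac{s^2}{\E\omega^2},\qquad A(s)=\frac{1-\rho(s)}{(1-s)^2},\qquad
\nu(s)=\frac{\E[D/(D+a)^2]}{\E\omega^2},\qquad \gamma(s)=\frac{as}{1-s}.
\end{equation}
These functions are positive and continuous. For $\alpha>0$, let
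\[
P_\alpha(v)=\PP(|v+W|>\alpha),\qquad Q_\alpha(v)=\E\min\{(v+W)^2,\alpha^2\},
\]
with $P_\alpha(\infty)=1$ and $Q_\alpha(\infty)=\alpha^2$.

Consider a candidate power $t\in(0,1)$ and false discovery proportion $f\in(0,1-\epsilon)$. They determine the selected fraction $s$, the false positive rate $x$ and a threshold $\alpha$:
\begin{equation}\label{eq:coords}
s=\frac{\epsilon t}{1-f},\qquad x=\frac{sf}{1-\epsilon}=2\Phi(-\alpha).
\end{equation}
Then $0<x<t$ and $s=\epsilon t+(1-\epsilon)x$. Let $v_0>0$ solve $P_\alpha(v_0)=t$. For $v\in[v_0,\infty]$, set
\[
\pi(v)=\frac{t-x}{P_\alpha(v)-x},\qquad B(v)=Q_\alpha(0)+\epsilon\,\pi(v)\big(Q_\alpha(v)-Q_\alpha(0)\big).
\]
These quantities describe a signal in which a fraction $\pi(v)$ of the nonzero effects has standardized size $v$ and the rest are infinitesimal.

\begin{definition}\label{def:region}
The region $\cD_{\epsilon,\mu}$ consists of the pairs $(t,f)$ such that
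\[
(1)\ \ 0<t<1;\qquad (2)\ \ 0<f<1-\epsilon;\qquad (3)\ \ \tfrac{\epsilon}{r}\,t+f<1;\qquad (4)\ \ A(s)B(\infty)<1 .
\]
For such a pair, define
\begin{equation}\label{eq:K}
K(v)=\frac{\epsilon\,\nu(s)\,\pi(v)\,v^2}{\big(1-A(s)B(v)\big)_+}\in(0,\infty],\qquad
\kappa^\star_\mu(t,f)=\min_{v_0\le v<\infty}K(v).
\end{equation}
The diagram at SNR $\kappa$ is
\[
\cD^\kappa_{\epsilon,\mu}=
\begin{cases}
\{(t,f)\in\cD_{\epsilon,\mu}:\ \kappa>\kappa_\mu^\star(t,f)\ \text{ or }\ \kappa=K(v_0)\},&\kappa<\infty,\\[2pt]
\{(t,f)\in\cD_{\epsilon,\mu}:\ A(s)B(v_0)\ge1\},&\kappa=\infty.
\end{cases}
\]
\end{definition}

Constraint (3) says that $s<r$, so (4) makes sense. By (4), $K(v)$ is finite for large $v$. It is continuous into $(0,\infty]$ and tends to infinity with $v$, so its minimum exists and is finite. In particular,
\[
\cD_{\epsilon,\mu}=\bigcup_{\kappa<\infty}\cD^\kappa_{\epsilon,\mu}.
\]

\begin{theorem}[The complete diagram]\label{thm:main}
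Fix $\epsilon$, $\mu$, $\kappa\in(0,\infty]$ and a sequence of designs satisfying the assumptions above.
\begin{enumerate}
\item[(a)] For every $(\Pi,\sigma)$ with SNR $\kappa$, there is a continuous curve $\lambda\mapsto(t(\lambda),f(\lambda))\in\cD^\kappa_{\epsilon,\mu}$ such that, for all $0<\lambda_1<\lambda_2<\infty$,
\[
\sup_{\lambda_1\le\lambda\le\lambda_2}\ \sup_{\widehat\beta(\lambda)}\ \big(|\TPP(\lambda)-t(\lambda)|+|\FDP(\lambda)-f(\lambda)|\big)\xrightarrow{\PP}0 .
\]
The inner supremum is over all Lasso solutions.
\item[(b)] Every point of $\cD^\kappa_{\epsilon,\mu}$ is the limit of $(\TPP(\lambda),\FDP(\lambda))$ for some fixed $\lambda>0$ and some $(\Pi,\sigma)$ with SNR $\kappa$. The prior can be chosen symmetric, with at most two nonzero magnitudes.
\end{enumerate}
\end{theorem}

Thus a point of $\cD_{\epsilon,\mu}$ is reachable at every finite SNR above $\kappa^\star_\mu$ and at none below. At $\kappa^\star_\mu$ itself, it is reachable exactly when equal effect sizes attain the minimum in \eqref{eq:K}. Points outside $\cD_{\epsilon,\mu}$, including its boundary, are never reached at a fixed penalty.

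\subsection{Dependence on the Spectrum}

We first recall the objects in the Gaussian diagram \cite{SBC,WYBS}. Let
\[
m(e,\alpha)=2(1-e)\big[(1+\alpha^2)\Phi(-\alpha)-\alpha\phi(\alpha)\big]+e(1+\alpha^2).
\]
For $r<1$, the DT point $\epsilon^\star(r)$ is the value of $e$ with $\min_\alpha m(e,\alpha)=r$. The DT power limit is
\[
u^\star(r,\epsilon)=1-\frac{(1-r)(\epsilon-\epsilon^\star(r))_+}{\epsilon(1-\epsilon^\star(r))}\quad(r<1),\qquad u^\star(1,\epsilon)=1.
\]
The boundary $q^\star(t)$ is the value of $f$ that corresponds, through \eqref{eq:coords}, to the largest root $\alpha$ of
\begin{equation}\label{eq:qstar}
m\Big(\epsilon-\frac{\epsilon(1-t)}{1-2\Phi(-\alpha)},\ \alpha\Big)=\delta .
\end{equation}
This is a rearrangement of the defining equation in those papers.

Let $\mu_{\rm MP}$ be the Marchenko--Pastur law of the design with i.i.d.\ $N(0,1/n)$ entries. For $\delta<1$, let $\mu_{\rm TF}$ put mass $\delta$ at $1/\delta$ and the rest at $0$. This is the spectrum of a tight frame, that is, a design with orthogonal rows of equal length.

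\begin{theorem}\label{thm:spec}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a positive function $q_\mu$ such that
\[
\cD_{\epsilon,\mu}=\Big\{(t,f):\ 0<t<u^\star(r,\epsilon),\ \ q_\mu(t)<f<\min\{1-\epsilon,\,1-\tfrac{\epsilon}{r}t\}\Big\},
\]
and every $t\in(0,u^\star(r,\epsilon))$ occurs.
\item[(b)] For $\mu=\mu_{\rm MP}$ we have $q_\mu=q^\star$, which gives the region of \cite{WYBS} with strict inequalities.
\item[(c)] If $\cD_{\epsilon,\mu}=\cD_{\epsilon,\mu'}$, then $\mu=\mu'$.
\item[(d)] Let $\delta<1$. Every spectrum $\mu$ that occurs with $n/p\to\delta$ satisfies $\cD_{\epsilon,\mu}\subset\cD_{\epsilon,\mu_{\rm TF}}$, and $\kappa^\star_{\mu_{\rm TF}}\le\kappa^\star_\mu$ on $\cD_{\epsilon,\mu}$. Moreover,
\[
q_{\mu_{\rm TF}}(t)<q^\star(t)\qquad\text{for all }0<t<u^\star(\delta,\epsilon).
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:spec} is proved in Appendix \ref{app:basic}.

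\section{Proofs}

We first reduce the limiting selection to three scalar equations. Both parts of Theorem \ref{thm:main} then become statements about the range of one linear functional of the prior.

\subsection{Proof of Part (a) of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:limit}
For every $\lambda>0$, the system
\begin{equation}\label{eq:fp}
s=\E P_\alpha(\Pi/\tau),\qquad \lambda=\alpha\tau\gamma(s),\qquad
A(s)\,\E Q_\alpha(\Pi/\tau)+\nu(s)\frac{\sigma^2}{\tau^2}=1
\end{equation}
has a solution with $s\in(0,r)$ and $\alpha,\tau>0$. The numbers
\[
t(\lambda)=\E[P_\alpha(\Pi/\tau)\mid\Pi\ne0],\qquad f(\lambda)=(1-\epsilon)P_\alpha(0)/s
\]
do not depend on the solution chosen. They are continuous in $\lambda$, and the uniform convergence in Theorem \ref{thm:main}(a) holds with these limits.
\end{lemma}

The proof is in Appendix \ref{app:limit}. Now fix $(t,f)$ satisfying (1) and (2), and drop the subscript $\alpha$. Call a random variable $V$ \emph{admissible} if $V>0$, $\E V^2<\infty$ and $\E P(V)=t$. For $c\ge0$, put
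\[
L_c(V)=(1-\epsilon)Q(0)+\epsilon\,\E[Q(V)+cV^2].
\]

\begin{lemma}[Extremal priors]\label{lem:extremal}
\begin{enumerate}
\item[(i)] Every admissible $V$ satisfies $B(\infty)<L_0(V)\le B(v_0)$.
\item[(ii)] For each $c>0$ there is $v_*\in[v_0,\infty)$ such that every admissible $V$ satisfies
\[
L_c(V)\ge B(v_*)+c\,\epsilon\,\pi(v_*)v_*^2 .
\]
The inequality is strict unless $V=v_0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v>0$ we have
\[
P'(v)=2e^{-v^2/2}\phi(\alpha)\sinh(\alpha v),\qquad
Q'(v)+2cv=4e^{-v^2/2}\int_0^\infty(\mathbf 1_{\xi<\alpha}+c)\,\xi\phi(\xi)\sinh(\xi v)\,d\xi .
\]
Define $h$ on $[x,1)$ by $h(P(v))=Q(v)+cv^2$, and let $\Lambda(v)=h'(P(v))$. For every real $\ell$,
\begin{equation}\label{eq:series}
(\Lambda(v)-\ell)\sinh(\alpha v)=\sum_{k\ge0}(c_k-\ell)\frac{(\alpha v)^{2k+1}}{(2k+1)!},\qquad
c_k=\frac{2}{\phi(\alpha)}\int_0^\infty(\mathbf 1_{\xi<\alpha}+c)\,\xi\phi(\xi)\Big(\frac\xi\alpha\Big)^{2k+1}d\xi .
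\end{equation}
The series is entire. By Descartes' rule for power series \cite[Part V, Chapter 1]{PS}, it has at most as many positive zeros as the sequence $(c_k-\ell)$ has sign changes.

(i) For $c=0$, the sequence $c_k$ is strictly decreasing, so $\Lambda$ is injective. Also $\Lambda>0$, and $\Lambda(v)\to0$ as $v\to\infty$ by dominated convergence. Hence $\Lambda$ is strictly decreasing and $h$ is strictly concave. Jensen's inequality gives the upper bound. On $(x,1)$, the function $h$ lies strictly above the chord from $(x,Q(0))$ to $(1,\alpha^2)$, which gives the lower bound.

(ii) For $c>0$, the sequence $c_k$ is strictly convex, so $\Lambda$ takes each value at most twice. Also $\Lambda(v)\ge 2cv/P'(v)\to\infty$. If $v_1<v_2<v_3$ and $\Lambda(v_2)>\max\{\Lambda(v_1),\Lambda(v_3)\}$, some value would be taken three times. Hence there is $u_1\in[x,1)$ such that $h$ is strictly concave on $[x,u_1]$ and strictly convex on $[u_1,1)$. The first interval may be a single point.

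The chord slope $(h(u)-h(x))/(u-x)$ extends continuously to $u=x$, with value $c_0$. It decreases strictly on $[x,u_1]$ and tends to infinity as $u\to1$. It therefore has a minimizer $u_*\ge u_1$, where it equals $h'(u_*)$.

Let $\underline h$ equal the chord on $[x,u_*]$ and equal $h$ on $[u_*,1)$. Then $\underline h$ is convex, and $\underline h<h$ on $(x,u_*)$. Consequently
\[
\E h(P(V))\ge\E\underline h(P(V))\ge\underline h(t).
\]
Since $P(V)>x$, equality in the first step forces $P(V)\ge u_*$ almost surely. Equality in the second step then forces $P(V)=t$, by strict convexity. Finally, choose $v_*$ with $P(v_*)=\max\{t,u_*\}$. Then
\[
\underline h(t)=(1-\pi(v_*))Q(0)+\pi(v_*)\big(Q(v_*)+cv_*^2\big),
\]
which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By Lemma \ref{lem:limit}, it remains to locate $(t,f)=(t(\lambda),f(\lambda))$. Let $V$ have the law of $|\Pi|/\tau$ given $\Pi\ne0$. Since $0<P_\alpha(0)<\E P_\alpha(V)<1$ and $s<r$, constraints (1)--(3) hold. The values $s$ and $\alpha$ in \eqref{eq:fp} agree with those in \eqref{eq:coords}, and $V$ is admissible.

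We have $\sigma^2/\tau^2=\epsilon\,\E V^2/\kappa$. So the last equation in \eqref{eq:fp} reads
\begin{equation}\label{eq:one}
A(s)L_c(V)=1,\qquad c=\frac{\nu(s)}{A(s)\kappa}.
\end{equation}
Lemma \ref{lem:extremal}(i) gives $A(s)B(\infty)<1$, which is (4). If $\kappa=\infty$, it also gives $A(s)B(v_0)\ge1$.

Suppose $\kappa<\infty$. If $V=v_0$ almost surely, then \eqref{eq:one} says that $\kappa=K(v_0)$. Otherwise Lemma \ref{lem:extremal}(ii) gives
\[
A(s)B(v_*)+\epsilon\,\nu(s)\pi(v_*)v_*^2/\kappa<1,
\]
so $\kappa>K(v_*)\ge\kappa^\star_\mu(t,f)$.
\end{proof}

\subsection{Proof of Part (b) of Theorem \ref{thm:main}}

\begin{proof}
Let $(t,f)\in\cD^\kappa_{\epsilon,\mu}$. It suffices to find an admissible $V$ with at most two values that satisfies \eqref{eq:one}. Indeed, let $\Pi$ equal $V$ times an independent uniform sign with probability $\epsilon$, and $0$ otherwise. Put
\[
\sigma^2=\epsilon\,\E V^2/\kappa,\qquad \lambda=\alpha\gamma(s).
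\]
Then $(s,\alpha,1)$ solves \eqref{eq:fp}, and Lemma \ref{lem:limit} gives convergence to $(t,f)$.

For $0<\eta<v_0\le v<\infty$, let $V_{\eta,v}$ equal $v$ with probability $(t-P(\eta))/(P(v)-P(\eta))$, and $\eta$ otherwise. This variable is admissible. The function $\Gamma(\eta,v)=A(s)L_c(V_{\eta,v})$ is continuous on a connected set, and
\[
\Gamma(0+,v)=A(s)B(v)+\epsilon\,\nu(s)\pi(v)v^2/\kappa .
\]
For $v=v_0$, it does not depend on $\eta$. There are three cases.
\begin{itemize}
\item If $\kappa=K(v_0)<\infty$, then $\Gamma(\eta,v_0)=1$.
\item If $\kappa^\star_\mu(t,f)<\kappa<\infty$, then $\Gamma(0+,v)<1$ for some $v$, while $\Gamma(\eta,v)\to\infty$ as $v\to\infty$.
\item If $\kappa=\infty$, then $\Gamma(\eta,v_0)\ge1$, while $\Gamma(0+,v)<1$ for large $v$ by (4).
\end{itemize}
In every case $\Gamma$ takes the value $1$.
\end{proof}

\section{Examples}

\paragraph{Gaussian and Rademacher designs.} Both have spectrum $\mu_{\rm MP}$. By \eqref{eq:MP} below, the SNR threshold is
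\[
\kappa^\star_{\mu_{\rm MP}}(t,f)=\min_{v\ge v_0}\frac{\epsilon\,\delta\,\pi(v)v^2}{\big(1+\delta-2s-B(v)\big)_+}.
\]

\paragraph{A deterministic design.} Let $J=[\,I\ \ H\,]$, where $H$ is an orthogonal matrix with entries $\pm n^{-1/2}$. Since $(J^\top J)^k=2^{k-1}J^\top J$, condition \eqref{eq:class} holds with $\mu=\mu_{\rm TF}$ and $\delta=1/2$. Constraint (4) becomes $B(\infty)<2(1-s)^2$. For a Gaussian matrix of the same shape, it is $B(\infty)<\frac32-2s$.

Take $\epsilon=0.1$ and let $t\to1$. The two boundaries are at $\alpha\approx2.66$ and $\alpha\approx1.97$. The infimum of the FDP is then about $0.07$ for $J$, against about $0.30$ for the Gaussian design.

\paragraph{Equal effect sizes can be best.} Without noise, equal effect sizes give the worst tradeoff \cite{WYS}. At low SNR the order can reverse. Fix $\alpha<\sqrt3$ with $x=2\Phi(-\alpha)<r$, and let $t\downarrow x$. Then $v_0\to0$, and $A(s)B(v_0)\to A(x)Q_\alpha(0)<1$ by Lemma \ref{lem:basic}. Hence $\kappa^\star_\mu\to0$, and $c=\nu/(A\kappa^\star_\mu)\to\infty$.

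In \eqref{eq:series}, the coefficient of $c$ in $c_1-c_0$ is a positive multiple of $3-\alpha^2$. So for $t$ close to $x$, the convex sequence $c_k$ is increasing. Then $\Lambda$ is increasing and $h$ is convex, which gives $\kappa^\star_\mu=K(v_0)$. At these points, equal effect sizes need the least SNR.

\section{Conclusions and Future Work}

The spectrum enters the Lasso tradeoff through two functions of the selected fraction. The function $\rho$ decides which points can be reached, and $\rho$ and $\nu$ together decide how much signal is needed. The curve $q^\star$ is a feature of the Marchenko--Pastur law, while the DT power limit is shared by all spectra of the same rank.

Three cases are not covered: noiseless data without rotational invariance, penalties that tend to $0$ or $\infty$ with $p$, and designs whose column correlations violate \eqref{eq:class}. It would also be interesting to find the SNR threshold for SLOPE.

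\appendix

\section{Basic Lemmas}\label{app:basic}

\begin{lemma}\label{lem:basic}
For $s\in(0,r)$,
\[
s<\rho\le r,\qquad \rho<1,\qquad \gamma\le1,\qquad \rho\le\nu\le\frac1{s\gamma}.
\]
The function $\rho$ is nondecreasing in $s$, and $\gamma$ is nonincreasing. If $r<1$, then $\gamma\to0$ as $s\to r$. Finally, with $x=2\Phi(-\alpha)$,
\[
Q_\alpha(0)=1-x+\alpha^2x-2\alpha\phi(\alpha)<1-x .
\]
\end{lemma}

\begin{proof}
We have $\E\omega^2<\E\omega=s$, so $\rho>s$. Cauchy--Schwarz gives $s^2\le r\,\E\omega^2$ and $s^2\le\E D\cdot\E[D/(D+a)^2]$, that is, $\rho\le r$ and $\rho\le\nu$. Since $\omega$ is not constant, $\rho<1$. From $a\,\partial_a\omega=-\omega(1-\omega)$ we get
\[
a\,\partial_a\log\rho=2\Big(\frac{\E\omega^2}{\E\omega}-\frac{\E\omega^3}{\E\omega^2}\Big)\le0 .
\]
Next, $\gamma=1/\E[(D+a)^{-1}]-a$. By Jensen's inequality, this is at most $1$ and has a nonnegative derivative in $a$. The limit of $\gamma$ is clear from \eqref{eq:spectral}. The upper bound on $\nu$ follows from $\E\omega^2\ge s^2$ and $\E[D/(D+a)^2]\le\E[(D+a)^{-1}]=s/\gamma$. The last claim follows from integration by parts and $\alpha\Phi(-\alpha)<\phi(\alpha)$.
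\end{proof}

\begin{lemma}\label{lem:exist}
For every $\lambda>0$, the system \eqref{eq:fp} has a solution.
\end{lemma}

\begin{proof}
Fix $\tau>0$. The function $s\mapsto\PP(|\Pi+\tau W|>\lambda/\gamma(s))-s$ is continuous and strictly decreasing, and it is positive near $0$. It is negative near $r$: use $\gamma\to0$ if $r<1$, and $\gamma\le1$ if $r=1$. Its unique root $s(\tau)$ is continuous in $\tau$. With $\alpha=\lambda/(\tau\gamma(s))$, the first two equations hold. Let $\Theta(\tau)$ be the left side of the third.

Let $\tau\to0$. Since $\alpha\tau\ge\lambda$, we have $s\le\epsilon+o(1)$. By Lemma \ref{lem:basic}, $A(s)$ then stays bounded away from $0$. Moreover
\[
\E Q_\alpha(\Pi/\tau)\ge\tau^{-2}\,\E\min\{(\Pi+\tau W)^2,\lambda^2\}\to\infty .
\]
Hence $\Theta\to\infty$.

Let $\tau\to\infty$. If $s$ stayed away from $r$ along a subsequence, then $\gamma$ would stay away from $0$. This would give $\alpha\to0$ and $s\to1$, a contradiction. So $s\to r$, and therefore $P_\alpha(0)\to r$. In particular $\alpha$ converges to a finite limit, and
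\[
\nu\sigma^2/\tau^2\le\sigma^2\alpha/(s\lambda\tau)\to0.
\]
If $r<1$, then $A(s)\le1/(1-s)$ and the last claim of Lemma \ref{lem:basic} give $\limsup\Theta<1$. If $r=1$, then $\alpha\to0$ and
\[
A(s)\,\E Q_\alpha(\Pi/\tau)\le\frac{\alpha^2}{1-s}\le\frac{\alpha^2}{(1-\epsilon)\PP(|W|\le\alpha)}\to0 .
\]
In both cases, the continuous function $\Theta$ takes the value $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
Put $e=\epsilon\pi(\infty)=\epsilon-\epsilon(1-t)/(1-x)$. The pairs satisfying (1) and (2) correspond bijectively to $(e,\alpha)\in(0,\epsilon)\times(0,\infty)$, and
\begin{equation}\label{eq:et}
s=e+(1-e)x,\qquad 1-t=\frac{(1-s)(\epsilon-e)}{\epsilon(1-e)}.
\end{equation}
Write
\[
B=B(\infty)=(1-e)Q_\alpha(0)+e\alpha^2,\qquad R=\frac{B}{(1-s)^2},\qquad \Delta=s\alpha-2(1-e)\phi(\alpha).
\]
Constraint (4) is $(1-\rho(s))R<1$. Direct calculation, with derivatives taken at fixed $e$, gives
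\begin{gather*}
B=1-s+\alpha\Delta,\qquad m(e,\alpha)=s+\alpha\Delta,\qquad \partial_\alpha\Delta=s,\qquad \partial_\alpha m=2\Delta,\\
\partial_\alpha\log R=\frac{2\Delta\,(1-e)\,\E[W^2\mathbf 1_{|W|\le\alpha}]}{B(1-s)} .
\end{gather*}
At fixed $\alpha$, each of $R$, $\Delta$ and $m$ is strictly increasing in $e$.

For each $e$, the function $\Delta$ has a unique zero $\alpha_e$, at which both $m$ and $R$ are minimal. Let $s_e$ be the value of $s$ there. Then
\[
\min_\alpha m=s_e,\qquad \min_\alpha R=\frac1{1-s_e}.
\]
The function $s_e$ is continuous and strictly increasing, tends to $0$ with $e$, and equals $r$ at $e=\epsilon^\star(r)$ when $r<1$. If $s<r$ and $\Delta\le0$, then (4) holds, because $R\le1/(1-s)$ and $\rho>s$.

(a) Let $\bar e=\min\{\epsilon,\epsilon^\star(r)\}$, with $\bar e=\epsilon$ if $r=1$. Constraint (4) implies $s_e<\rho\le r$, so $e<\bar e$. Together with $s<r$ and \eqref{eq:et}, this gives $t<u^\star(r,\epsilon)$.

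Conversely, all points with $0<e<\bar e$ and $s_e\le s<r$ have $\Delta\le0$, so they lie in $\cD_{\epsilon,\mu}$. They form a connected set. By \eqref{eq:et}, $t$ has infimum $0$ and supremum $u^\star(r,\epsilon)$ on this set, so every intermediate value occurs.

Now fix such a $t$. Constraints (2) and (3) restrict $\alpha$ to a half-line $(\alpha_1,\infty)$. As $\alpha$ increases, $f$ and $s$ decrease, while $e$ and $\Delta$ increase. Constraint (4) holds as long as $\Delta\le0$. Once $\Delta>0$, the product $(1-\rho(s))R$ is strictly increasing and tends to infinity. Since (4) holds somewhere, this product equals $1$ at exactly one point of the half-line, and (4) holds precisely to its left. Define $q_\mu(t)$ to be the value of $f$ at that point.

(b) Viewing $s$ as a function of $a$, we have
\begin{equation}\label{eq:ode}
\E\omega^2=s+a\,s'(a),\qquad \E[D/(D+a)^2]=-s'(a).
\end{equation}
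The Marchenko--Pastur equation for $g=\E[(D+a)^{-1}]$ is $1/g-a=1/(1+g/\delta)$. Since $\gamma=1/g-a$ and $\gamma g=s$, it says that $\gamma=1-s/\delta$. Thus $a=(1-s)(\delta-s)/(\delta s)$, and \eqref{eq:ode} gives
\begin{equation}\label{eq:MP}
\rho=\delta-\frac{(\delta-s)^2}{1+\delta-2s},\qquad A=\frac1{1+\delta-2s},\qquad \nu=\delta A .
\end{equation}
As $m=B+2s-1$, the equation $AB=1$ is \eqref{eq:qstar}. The point found in (a) is its largest root.

(c) Fix $s<\min\{\epsilon,r\}$ and let $x$ range over $(0,s)$. Constraints (1)--(3) hold throughout. The continuous quantity $B$ tends to infinity as $x\to0$. As $x\to s$, it tends to a value less than $1-s$, by Lemma \ref{lem:basic}. Since $1/A(s)>1-s$, the supremum of $B$ over the points of $\cD_{\epsilon,\mu}$ with this $s$ equals $1/A(s)$.

So the region determines $\rho(s)$ for small $s$. By \eqref{eq:ode}, $d\log a/ds=1/(s^2/\rho-s)$. This determines $a(s)$ up to a factor, and the factor is fixed by $as\to\E D=1$ as $s\to0$. The Stieltjes transform of $\mu$ is therefore known on a half-line, and this determines $\mu$.

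(d) The matrix $X^\top X$ has rank at most $n$, so $\rho\le r\le\delta$. For $\mu_{\rm TF}$ we have $r=\rho=\nu=\delta$. This gives the inclusion.

Let $R(v)=B(v)/(1-s)^2$. Let $V'$ be independent of $W$ and equal $v$ with probability $\epsilon\pi(v)$, and $0$ otherwise. If $U$ is $V'+W$ clipped to $[-\alpha,\alpha]$, then $\E U^2=B(v)$ and $\E[WU]=1-s$. Hence $R(v)\ge1$. Now
\[
\frac{(1-A B(v))_+}{\nu}=\frac\rho\nu\Big(1-\Big(\frac1\rho-1\Big)(R(v)-1)\Big)_+ .
\]
Both $\rho/\nu\le1$ and $\rho\le\delta$ are equalities for $\mu_{\rm TF}$. So $\mu_{\rm TF}$ minimizes $K(v)$ for every $v$.

Finally, $(t,q^\star(t))$ satisfies (1)--(3) and $(1-\rho_{\rm MP}(s))R=1$. By \eqref{eq:MP}, $\rho_{\rm MP}(s)<\delta$. Hence this point lies in $\cD_{\epsilon,\mu_{\rm TF}}$, and $q_{\mu_{\rm TF}}(t)<q^\star(t)$.
\end{proof}

\section{Uniform Limits of the Selected Set}\label{app:limit}

This appendix proves Lemma \ref{lem:limit}. We write ``whp'' for ``with probability tending to one''. Constants $C$ may change from line to line, but do not depend on $p$ or on the parameters $\eta$ and $L$ below. Except in the noiseless case of Lemma \ref{lem:size}, we may condition on $J$. Put $M=X^\top X$.

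We use the following facts, valid for any design \cite{TT}. The fit $\widehat y_\lambda=X\widehat\beta(\lambda)$ is unique, and $y-\widehat y_\lambda$ is the projection of $y$ onto the polyhedron $\{\xi:\|X^\top\xi\|_\infty\le\lambda\}$. Put $u_\lambda=X^\top(y-\widehat y_\lambda)$. Every solution is supported in $\{j:|u_{\lambda,j}|=\lambda\}$. The map $y\mapsto\widehat y_\lambda(y)$ is monotone, $1$-Lipschitz and piecewise affine, and it vanishes at $0$. For almost every $y$, its Jacobian is the orthogonal projection onto the span of the columns with $|u_{\lambda,j}|=\lambda$.

Scaling gives $\widehat y_{\lambda'}(y)=(\lambda'/\lambda)\,\widehat y_\lambda(\lambda y/\lambda')$. Hence, for fixed $\lambda$, whp and for all $\lambda'>0$,
\begin{equation}\label{eq:lip}
\|\widehat y_{\lambda'}-\widehat y_\lambda\|+\|u_{\lambda'}-u_\lambda\|\le C|\lambda'-\lambda|\sqrt p .
\end{equation}

From now on, fix $\lambda>0$ and any solution $(s,\alpha,\tau)$ of \eqref{eq:fp}. Let $\clip$ denote projection onto $[-\alpha\tau,\alpha\tau]$, applied coordinatewise.

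\subsection{Bounded Near-Minimizers}

The first lemma stands in for strong convexity.

\begin{lemma}\label{lem:box}
For every $\eta>0$ there is $L<\infty$ such that, whp, $\min_{\|b\|_\infty\le L}F(b)\le\min F+\eta p$.
\end{lemma}

\begin{proof}
For $L\in[1,\infty]$, define
\[
N_L(\xi)=\min_{\|b\|_\infty\le L}\big(\|\xi-Jb\|^2+2\lambda\|b\|_1\big)^{1/2}.
\]
This function is even and $1$-Lipschitz, has convex sublevel sets, and is at most $\|\xi\|$. The two minima in the lemma are $N_L(y)^2/2$ and $N_\infty(y)^2/2$. Since $\|y\|\le C\sqrt p$ whp, it suffices to make $N_L(y)-N_\infty(y)$ an arbitrarily small multiple of $\sqrt p$.

Truncating the entries of $\beta$ at a large level moves $y$ by an arbitrarily small multiple of $\sqrt p$, whp. We may therefore assume that $\Pi$ is bounded, and condition on $\beta$. Then $y=JS\beta+z$ is symmetric in law. It is the image of independent signs and standard Gaussians under a linear map of bounded norm. Convex concentration for such product measures \cite{Maurey} gives $c'>0$ such that
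\[
\PP(y\in\mathcal C)\,\PP\big(\dist(y,\mathcal C)\ge\ell\big)\le e^{-c'\ell^2}
\]
for every closed convex set $\mathcal C$ and every $\ell>0$.

Let $\bar N$ be a median of $N_L(y)$. The inequality gives $N_L(y)\le\bar N+\eta\sqrt p$ whp. For a fixed $\xi\in\R^n$, apply it to $\mathcal C=\{y':N_L(y'-\xi)\le\bar N-\ell\}$ and to $-\mathcal C$, which have the same probability. If $y$ is at distance less than $\ell$ from both sets, then $N_L(y\pm\xi)<\bar N$, and so $N_L(y)<\bar N$. This has probability at most $1/2$. Therefore
\begin{equation}\label{eq:shift}
\PP\big(N_L(y-\xi)\le\bar N-\ell\big)\le4e^{-c'\ell^2}.
\end{equation}

Let $b$ attain $N_\infty(y)$. Whp, $\|b\|_1\le Cp$ and $\|Jb\|\le C\sqrt p$. Write $b=b'+b''$, where $b''$ keeps the entries larger than $L$ in absolute value. Then $b''$ has at most $Cp/L$ nonzero entries, and $\|b'\|^2\le CLp$. So $\xi=Jb''$ has norm at most $C\sqrt{Lp}$ and lies in the span of at most $Cp/L$ columns of $J$. Moreover $N_L(y-\xi)\le N_\infty(y)$.

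The set of all vectors with these norm and span properties has a deterministic $\eta\sqrt p$-net of log-cardinality at most $CpL^{-1}\log(CL/\eta)$. For large $L$, this is less than $c'\eta^2p/2$. A union bound in \eqref{eq:shift}, with $\ell=\eta\sqrt p$, now gives whp
\[
N_\infty(y)\ge\bar N-2\eta\sqrt p\ge N_L(y)-3\eta\sqrt p .\qedhere
\]
\end{proof}

\subsection{The Residual Correlations}

We use the following special case of the state evolution theorem of Dudeja, Sen and Lu. By \eqref{eq:class}, the matrices $M_i$ below form a semi-random ensemble in their sense.

\begin{lemma}[{\cite[Theorem 2]{DSL}}]\label{lem:SE}
Let $\varphi_1,\dots,\varphi_k$ be polynomials, and let $M_i=\varphi_i(M)-\frac1p\tr\varphi_i(M)\,I$. Let $\boldsymbol\Xi$ be independent of $X$, with $p$ i.i.d.\ rows distributed as a vector $\Xi$ whose moments are finite and determine its law. For Lipschitz functions $\psi_i$, applied row by row, set
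\[
\mathbf z^i=M_i\,\psi_i(\mathbf z^1,\dots,\mathbf z^{i-1},\boldsymbol\Xi).
\]
Define a centered Gaussian vector $(Z_1,\dots,Z_k)$, independent of $\Xi$, recursively by
\[
\E Z_iZ_j=\operatorname{Cov}(\varphi_i(D),\varphi_j(D))\,\E\Psi_i\Psi_j,\qquad \Psi_i=\psi_i(Z_1,\dots,Z_{i-1},\Xi).
\]
If $\E Z_j\Psi_i=0$ for all $i,j$, then the empirical law of the rows of $(\mathbf z^1,\dots,\mathbf z^k,\boldsymbol\Xi)$ converges in probability, in Wasserstein-$2$ distance, to the law of $(Z_1,\dots,Z_k,\Xi)$.
\end{lemma}

\begin{lemma}\label{lem:corr}
The empirical law of $(u_{\lambda,j},\mathbf 1_{\beta_j\ne0})_{j\le p}$ converges weakly, in probability, to the law of $(U,\mathbf 1_{\Pi\ne0})$, where $U=\gamma\clip(\Pi+\tau W)$. Moreover,
\[
p^{-1}\langle z,\widehat y_\lambda-X\beta\rangle\xrightarrow{\PP}\sigma^2s .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a stationary iteration.} On an enlarged probability space, write $X^\top z=\sigma M^{1/2}w$, where $w\sim N(0,I_p)$ is independent of $(X,\beta)$. Let $w'$ be an independent copy of $w$. With $a$ as in \eqref{eq:spectral}, define
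\[
\psi(g,\beta)=g-\frac{\clip(\beta+g)}{1-s},\quad
\chi_1(d)=1-\frac{d}{s(d+a)},\quad \chi_2(d)=\frac{\sigma\sqrt d}{s(d+a)},\quad \chi_3(d)=\sqrt d,
\]
and iterate
\[
g^0=\tau w',\qquad g^{k+1}=\chi_1(M)\psi(g^k,\beta)+\chi_2(M)w .
\]
Evaluating $\chi_i$ at $D$ and $\psi$ at $(\tau W,\Pi)$, we find
\begin{gather*}
\E\chi_1=0,\qquad \E\chi_1^2=\frac1\rho-1,\qquad \E\chi_2^2=\frac{\sigma^2\nu}\rho,\qquad \E\chi_2\chi_3=\sigma,\\
\E\,\partial_g\psi=0,\qquad \E(\partial_g\psi)^2=\frac s{1-s},\qquad
\E\psi^2=\tau^2\Big(\frac{\E Q_\alpha(\Pi/\tau)}{(1-s)^2}-1\Big).
\end{gather*}
The last equation in \eqref{eq:fp} is therefore equivalent to $\E\chi_1^2\,\E\psi^2+\E\chi_2^2=\tau^2$.

\emph{Step 2: its limit law.} We claim that the empirical law of $(g^0,\dots,g^k,M^{1/2}w,\beta,\mathbf 1_{\beta\ne0})$ converges, as in Lemma \ref{lem:SE}, to that of $(G_0,\dots,G_k,G',\Pi,\mathbf 1_{\Pi\ne0})$. Here $(G_0,\dots,G_k,G')$ is centered Gaussian and independent of $\Pi$, with $\E G_i^2=\tau^2$ and
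\begin{equation}\label{eq:cov}
\E G_{i+1}G_{j+1}=\E\chi_1^2\;\E[\psi(G_i,\Pi)\psi(G_j,\Pi)]+\E\chi_2^2,\qquad \E G_{i+1}G'=\E\chi_2\chi_3 .
\end{equation}

First suppose that $\Pi$ is bounded, and replace the $\chi_i$ by polynomials with the same values of $\E\chi_1$, $\E\chi_1^2$ and $\E\chi_2^2$. Write $\chi_i^\circ(M)$ for the traceless part of $\chi_i(M)$. Apply Lemma \ref{lem:SE} with $\boldsymbol\Xi=(\beta,\mathbf 1_{\beta\ne0},w,w')$ and the iterates
\[
\chi_2^\circ(M)w,\quad \chi_3^\circ(M)w,\quad \chi_1^\circ(M)\psi(g^0,\beta),\quad \chi_1^\circ(M)\psi(g^1,\beta),\quad\dots
\]
In this list, $g^{i+1}$ is replaced by $\chi_1^\circ(M)\psi(g^i,\beta)+\chi_2^\circ(M)w+(\E\chi_2)w$. This changes each vector by $o_\PP(\sqrt p)$.

Suppose inductively that $\E G_i^2=\tau^2$. By Gaussian integration by parts and $\E\,\partial_g\psi=0$, the variable $\psi(G_i,\Pi)$ is uncorrelated with all the $Z_j$ and with the limit of $w$. The first property is the hypothesis of Lemma \ref{lem:SE}. The second makes the next iterate asymptotically uncorrelated with the first two. This gives \eqref{eq:cov} and $\E G_{i+1}^2=\tau^2$.

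In general, approximate the $\chi_i$ by such polynomials, uniformly on a compact interval containing the spectra. The three moments can be matched by centering and rescaling. Truncate $\Pi$ at a large level, and replace $\psi$ by $\theta_1\psi+\theta_2g$, with constants chosen to preserve $\E\,\partial_g\psi=0$ and $\E\psi^2$. As the level grows, $(\theta_1,\theta_2)\to(1,0)$. The recursion has finitely many Lipschitz steps, so whp the approximations change each vector by an arbitrarily small multiple of $\sqrt p$. The covariances converge as well. This proves the claim.

\emph{Step 3: contraction.} For a centered Gaussian pair $(G,\widetilde G)$ with equal variances and a Lipschitz function $h$,
\[
\E(h(G)-h(\widetilde G))^2\le\E h'(G)^2\;\E(G-\widetilde G)^2 .
\]
This follows from the Hermite expansion and the inequality $1-\varrho^j\le j(1-\varrho)$ for $|\varrho|\le1$. Applying it conditionally on $\Pi$ in \eqref{eq:cov} gives
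\[
\E(G_{k+1}-G_k)^2\le\frac{1-\rho}{\rho}\cdot\frac s{1-s}\;\E(G_k-G_{k-1})^2 .
\]
The factor is less than $1$ because $\rho>s$. Hence $\E(G_{k+1}-G_k)^2\to0$.

\emph{Step 4: comparison with the Lasso.} Put
\[
b^k=\beta+g^k-\clip(\beta+g^k),\qquad u^k=\gamma\clip(\beta+g^k).
\]
Since $\lambda=\alpha\tau\gamma$, we have $u^k\in\lambda\,\partial\|b^k\|_1$. Multiplying the recursion by $s(M+aI)$ gives
\[
\zeta^k:=X^\top(y-Xb^k)-u^k=s(M+aI)(g^{k+1}-g^k).
\]
Thus $-\zeta^k$ is a subgradient of $F$ at $b^k$. The optimality conditions for the Lasso and Lemma \ref{lem:box} give, whp,
\[
\tfrac12\|Xb^k-\widehat y_\lambda\|^2\le F(b^k)-\min F\le\eta p+\|\zeta^k\|\big(L\sqrt p+\|b^k\|\big).
\]
The limit of $\|b^k\|^2/p$ does not depend on $k$. Let $p\to\infty$, then $k\to\infty$, then $\eta\to0$. By Step 3, both $\|Xb^k-\widehat y_\lambda\|/\sqrt p$ and $\|u^k-u_\lambda\|/\sqrt p$ vanish in this limit.

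The first assertion now follows from Step 2. For the second, Gaussian integration by parts gives, for $k\ge1$,
\[
p^{-1}\langle z,X(b^k-\beta)\rangle=\sigma p^{-1}\langle M^{1/2}w,\,b^k-\beta\rangle
\xrightarrow{\PP}\sigma\,\E\big[G'(G_k-\clip(\Pi+G_k))\big]=\sigma^2s .\qedhere
\]
\end{proof}

\subsection{The Size of the Support}

As in \cite{MM}, the residual correlations bound the support from above. The next lemma gives the matching lower bound.

\begin{lemma}\label{lem:size}
For every $c\in(0,s)$ there is a neighborhood $\mathcal I$ of $\lambda$ such that, whp, every Lasso solution at every $\lambda'\in\mathcal I$ has more than $k=\lfloor(s-c)p\rfloor$ nonzero entries.
\end{lemma}

\begin{proof}[Proof for $\sigma>0$]
Let $d(y)$ be the rank of the Jacobian of $\widehat y_\lambda$. Since $\PP(|U|=\lambda)=s$, Lemma \ref{lem:corr} gives
\[
d(y)\le\#\{j:|u_{\lambda,j}|=\lambda\}\le(s+o_\PP(1))p .
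\]
Stein's formula gives $\sigma^2\,\E d(y)=\E\langle z,\widehat y_\lambda-X\beta\rangle$. After division by $p$, this inner product is dominated by $C(\|z\|^2+\|\beta\|^2)/p$, which is uniformly integrable. So $\E d(y)/p\to s$. Together with the upper bound, this gives $d(y)/p\to s$ in probability.

Condition on $X$ and $\beta$, and let $\eta\in(0,1)$. Let $\mathcal Y$ be the set of $y$ such that $\|y-X\beta\|\le2\sigma\sqrt n$, $d(y)\ge(s-c/2)p$, and $\widehat y_\lambda(y)$ is within $\eta\sqrt p$ of the span of some $k$ columns.

For $y\in\mathcal Y$, the fit is within $2\sigma\sqrt n$ of $\widehat y_\lambda(X\beta)$. There are at most $2^p$ spans, so these fits are covered by $C^p\eta^{-k}$ balls of radius $2\eta\sqrt p$. For one such ball, with center $\xi$, consider the map
\[
y\longmapsto y+\eta^{-1}\big(\widehat y_\lambda(y)-\xi\big).
\]
It is injective by monotonicity, and its Jacobian determinant is $(1+1/\eta)^{d(y)}$. It sends the corresponding part of $\mathcal Y$ into a ball of radius $2\sigma\sqrt n+2\sqrt p$, whose volume is at most $C^p$. That part therefore has volume at most $C^p\eta^{(s-c/2)p}$.

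The density of $y$ is at most $C^p$. Summing over the balls gives $\PP(y\in\mathcal Y)\le(C\eta^{c/2})^p$, which tends to $0$ for small $\eta$. Hence, whp, $\widehat y_\lambda$ is farther than $\eta\sqrt p$ from every span of $k$ columns. By \eqref{eq:lip}, no $\widehat y_{\lambda'}$ with $\lambda'$ close enough to $\lambda$ lies in such a span.
\end{proof}

\begin{proof}[Proof for $\sigma=0$]
Let $\eta>0$ be small, and take $\mathcal I$ small enough in terms of $\eta$. Suppose that $b$ is a solution at some $\lambda'\in\mathcal I$ with at most $k$ nonzero entries. Then $M(\beta-b)=u_{\lambda'}$, and whp any such $b$ has $\|b\|_1\le Cp$.

Round the entries of $b$ toward zero to $\eta\mathbb Z$, obtaining $\tilde b$. Form $\tilde u$ from $u_\lambda$ by moving each entry with $|u_{\lambda,j}|>\lambda-\eta$ to the nearer of $\pm\lambda$, and rounding the others toward zero to $\eta\mathbb Z$. By Lemma \ref{lem:corr} and \eqref{eq:lip}, whp $\tilde u$ has at least $(s-c/2)p$ entries equal to $\pm\lambda$, and
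\begin{equation}\label{eq:near}
\|M(\beta-\tilde b)-\tilde u\|\le C\eta\sqrt p .
\end{equation}
There are at most $C^p\eta^{-k}$ possible vectors $\tilde b$, and at most $C^p\eta^{-(1-s+c/2)p}$ possible vectors $\tilde u$. So there are at most $C^p\eta^{-(1-c/2)p}$ pairs.

The event $\{\Pi=0,\ \lambda/4<|U|<\lambda/2\}$ has positive probability. By \eqref{eq:lip}, for small $\mathcal I$ the vector $b$ vanishes on at least half of the corresponding coordinates. On these coordinates $\beta-\tilde b$ vanishes and $|\tilde u_j|\ge\lambda/5$. It therefore suffices to consider pairs for which the component of $\tilde u$ orthogonal to $h=\beta-\tilde b$ has norm at least $c'\sqrt p$. Here $c'>0$ does not depend on $\eta$.

Condition on $\beta$ and fix such a pair. If $h=0$, then \eqref{eq:near} fails for small $\eta$. Otherwise, by rotational invariance, the law of $Mh$ is invariant under orthogonal maps that fix $h$. The component of $Mh$ in $h^\perp$, when nonzero, thus has a uniform direction. Inequality \eqref{eq:near} forces that direction into a spherical cap of angular radius $C\eta$, which has probability at most $(C\eta)^{p-2}$. The union bound over pairs is $C^p\eta^{cp/2-2}$, and this tends to $0$ for small $\eta$.
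\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Existence is Lemma \ref{lem:exist}. For the solution fixed above, put $x=P_\alpha(0)$ and $t=\E[P_\alpha(\Pi/\tau)\mid\Pi\ne0]$. Then
\[
\PP(|U|=\lambda,\ \Pi=0)=(1-\epsilon)x,\qquad \PP(|U|=\lambda,\ \Pi\ne0)=\epsilon t,
\]
and these two numbers sum to $s$.

Let $c\in(0,s)$, and choose $\eta>0$ with $\PP(\lambda-\eta\le|U|<\lambda)<c$. By Lemma \ref{lem:corr}, whp the set $T=\{j:|u_{\lambda,j}|\ge\lambda-\eta\}$ contains at most $((1-\epsilon)x+c)p$ null indices and at most $(\epsilon t+c)p$ non-null indices.

If $|\lambda'-\lambda|\le\eta/2$, an index $j\notin T$ can be selected at $\lambda'$ only if $|u_{\lambda',j}-u_{\lambda,j}|\ge\eta/2$. By \eqref{eq:lip}, there are at most $cp$ such indices for each $\lambda'$ in a small enough neighborhood of $\lambda$. The numbers of false and true discoveries, divided by $p$, are then at most $(1-\epsilon)x+2c$ and $\epsilon t+2c$. By Lemma \ref{lem:size}, their sum is at least $s-c$. So whp they are within $3c$ of $(1-\epsilon)x$ and $\epsilon t$, simultaneously for all solutions at all $\lambda'$ in a neighborhood of $\lambda$.

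This holds for every $\lambda$, every solution of \eqref{eq:fp} and every $c$. Since limits in probability are unique, $(x,t)$ depends only on $\lambda$ and is continuous in $\lambda$. Covering $[\lambda_1,\lambda_2]$ by finitely many neighborhoods gives uniform convergence of both counts. Finally, $s$ is bounded away from $0$ on this interval, and $\#\{j:\beta_j\ne0\}/p\to\epsilon$. The uniform convergence of $\TPP$ and $\FDP$ follows.
\end{proof}

\end{document}
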